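# Solving Large-and-Sparse Low-Rank Semidefinite Programs in $\tilde O(mnk^2)$ Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Lavaei solve one interior-point Hessian equation of a sparse, size-$n$, rank-$k$ semidefinite program (SDP) in $\Theta(n^3k^3+n^3\log(1/\epsilon))$ flops and $\Theta(n^2k^2)$ memory. Under the same assumptions, for $m\ge nk$ constraints and $k\le n^{1/3}$, we reduce these figures to $\tilde O(mnk^2+mn\log(1/\epsilon))$ flops and $O(m+nk^3)$ working memory. We then solve the *entire* SDP in $\tilde O(mnk^2\log(1/\epsilon))$ flops, times a polynomial in the condition number of $X^\star+S^\star$. Neither uniqueness nor primal or dual nondegeneracy is needed. Finally, we prove that both tasks require $\Omega(nk)$ matrix-vector products with the data, which our algorithms match up to a logarithmic factor. The algorithms are randomized and are analyzed in exact arithmetic.

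## I. Introduction

We study the pair of semidefinite programs

$$\text{minimize } C\bullet X\quad\text{subject to } A_i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0,\tag{SDP}$$

$$\text{maximize } b^Ty\quad\text{subject to } S(y)\triangleq C-\sum_{i=1}^m y_iA_i\succeq0,\tag{SDD}$$

over $n\times n$ symmetric matrices. The data are sparse, and a primal solution $X^\star$ has rank $k$, with $1\le k<n/2$.

Zhang and Lavaei [1] observed that the interior-point scaling matrix of such a problem is spectrally close to a scaled identity plus a rank-$k$ matrix. Their main result [1, Theorem 8] uses this to solve one Hessian equation in $\Theta(n^3k^3+n^3\log(1/\epsilon))$ flops. A worst-case bound for the SDP itself must also count $O(\sqrt n\log(1/\epsilon))$ outer iterations.

We prove three results. Theorem 7 lowers the time and memory needed for one Hessian equation. Theorem 14 solves the whole SDP for about the price of logarithmically many such equations, so the factor $\sqrt n$ disappears. Theorem 16 gives a lower bound for both tasks.

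The table assumes $m\ge nk$, $k\le n^{1/3}$, a sparse $C$ and classical matrix multiplication. It omits logarithms and condition numbers.

| | One Hessian equation | Whole SDP | Working memory |
|---|---|---|---|
| Zhang–Lavaei [1] | $n^3k^3$ | $n^{3.5}k^3$ | $n^2k^2$ |
| Chiu–Zhang [2], with an extra injectivity assumption | $n^3$ | $n^{3.5}$ | $n^2$ |
| Theorem 7 | $mnk^2$ | | $m+nk^3$ |
| Theorem 14 | | $mnk^2$ | $m+(nk)^{3/2}$ |

For $m=O(n)$ and bounded rank and conditioning, the whole SDP costs $\tilde O(n^2\log(1/\epsilon))$ flops and $O(n^{3/2})$ memory.

### A. Assumptions

**Assumption 1** (Strict complementarity). There are solutions $X^\star$ and $S^\star=S(y^\star)$ with a common objective value $\mathrm{opt}$, such that $\operatorname{rank}X^\star=k$ and
$$\chi^{-1}I\preceq X^\star+S^\star\preceq I.$$

Every strictly complementary SDP takes this form after scaling $b$ and $C$. We assume that this scaling has been done, and that $k$ and $\chi$ are given. The number $\chi$ is called $\chi_1$ in [2]. It is bounded by the constants of [1, Lemma 3], which that paper treats as $O(1)$. Section III does not use Assumption 1.

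**Assumption 2** (Sparsity [1]). Write $\mathbf Ay=\sum_iy_iA_i$ and $\mathbf A^TX=[A_i\bullet X]_{i=1}^m$. A *data product*, meaning one application of $\mathbf A$, $\mathbf A^T$ or $(\mathbf A^T\mathbf A)^{-1}$, takes $O(m)$ flops and memory.

Let $E$ be the union of the sparsity patterns of $C,A_1,\dots,A_m$, and put
$$M\triangleq|E|+nk=O(n^2).$$
A product with $\mathbf A$ can write only $O(m)$ entries. Hence $M=O(m+nk)$ whenever $C$ has $O(m+nk)$ nonzeros. The Hessian equation does not involve $C$, so in Section III we may always take $M=O(m+nk)$.

We count exact real operations and Gaussian samples at unit cost. As in [1], an eigendecomposition of order $\ell$ is charged $O(\ell^3)$ flops. We only need $\ell\le2k$.

### B. Related work

Earlier algorithms fall into three groups.

The first group preconditions the interior-point equations using the low rank of $X^\star$. It begins with Toh and Kojima [3] and includes [1], [2] and [4]. The strongest guarantee we know of is due to Chiu and Zhang [2], who obtain $O(n^3)$ time and $O(n^2)$ memory per outer iteration. They require the constraints to be injective on the tangent space of the rank-$k$ matrices at $X^\star$, and their constant grows polynomially with the associated condition number. Our bounds do not involve this quantity. When it is small and $k$ is large, their bound can be the better one.

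The second group consists of general solvers based on fast matrix multiplication. Song and Zhang [5] obtain exponent $313/108\approx2.9$ for sparse problems with $m=\Theta(n)$, $m\le n$, and time about $mn^{5/2}$ for $n\le m\le n^2$. These results need neither low rank nor bounded $\chi$. When $k$ and $\chi$ are bounded, our $\tilde O(mn)$ is polynomially smaller.

The third group uses first-order methods. The low-storage methods of [6], [7] need a number of matrix-vector products that is polynomial in $1/\epsilon$. Splitting methods converge linearly under strict complementarity [8], [9], at an instance-dependent rate. Theorem 14 bounds the total work in terms of the dimensions, $\chi$ and $\epsilon$ alone.

### C. Notations

Eigenvalues are written $\lambda_1\ge\dots\ge\lambda_n$ in decreasing order and $\nu_1\le\dots\le\nu_n$ in increasing order. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $x_+=\max\{x,0\}$. The space $\mathbb S_E$ consists of the symmetric matrices supported on $E$.

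For matrices $U,V$ of rank $k$, let $P_U,P_V$ be the orthogonal projectors onto their ranges, and set
$$\operatorname{dist}(U,V)\triangleq\|P_U-P_V\|=\|(I-P_U)P_V\|.$$
The symbol $\tilde O$ hides powers of the logarithms of $n$, $\chi$ and $\log(1/\epsilon)$. Throughout, $0<\epsilon\le1/2$.

## II. Interior-Point Methods

An interior-point iteration chooses a dense scaling matrix $W\succ0$ and solves the Hessian equation
$$\mathbf Hy=r,\qquad \mathbf H=\mathbf A^T(W\otimes W)\mathbf A.\tag{1}$$
Although $W$ becomes ill-conditioned, the ratio
$$\kappa_0\triangleq\lambda_{k+1}(W)/\lambda_n(W)$$
stays bounded under Slater's condition and strict complementarity [1, Proposition 4]. We allow any $W\succ0$ and display the dependence on $\kappa_0$.

Call $y$ *$\epsilon$-accurate* if $\|y-\mathbf H^{-1}r\|_{\mathbf H}\le\epsilon\|\mathbf H^{-1}r\|_{\mathbf H}$, where $\|y\|_{\mathbf H}^2=y^T\mathbf Hy$.

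**Proposition 1** ([10]). *If $\alpha\tilde{\mathbf H}\preceq\mathbf H\preceq\alpha'\tilde{\mathbf H}$ with $\alpha>0$, then preconditioned conjugate gradients (PCG), started at zero with preconditioner $\tilde{\mathbf H}$, is $\epsilon$-accurate after $\lceil\frac12\sqrt{\alpha'/\alpha}\,\log(2/\epsilon)\rceil$ iterations.*

To obtain a Euclidean relative residual, divide $\epsilon$ by $\sqrt{\operatorname{cond}\mathbf H}$. The iteration count in [1] rests on the same estimate and needs the same conversion.

We also use a standard fact about subspace iteration [11].

**Proposition 2.** *Let $F\succ0$, and let $\Omega\in\mathbb R^{n\times\ell}$ be standard Gaussian. In an eigenbasis, write $F=\operatorname{diag}(F_1,F_2)$ with $F_1$ of order $\ell$. With probability at least $1-p$, there is a matrix $\Xi$ with $\|\Xi\|\le(n/p)^{O(1)}$ such that, for all $d$,*
$$\operatorname{range}(F^d\Omega)=\{(x,\;F_2^d\,\Xi\,F_1^{-d}x):x\in\mathbb R^\ell\}.$$

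*Proof.* Split $\Omega$ conformally and take $\Xi=\Omega_2\Omega_1^{-1}$. Apply Markov's inequality to $\|\Omega_2\|_F^2$, and use $\Pr[\|\Omega_1^{-1}\|\ge x]\le2.35\sqrt\ell/x$ from [12]. ∎

## III. Preconditioning the Hessian Matrix

### A. The main idea

The $n^3k^3$ time and $n^2k^2$ memory of [1] come from factoring a Schur complement of order $nk$. That matrix is cheap to apply, so its inverse has the compact block Hankel representation of Eberly et al. [13]. The next two lemmas are the positive definite case of their construction. We include proofs in order to track memory.

**Lemma 3.** *Let $H_0,\dots,H_{2q-1}$ be symmetric $s\times s$ matrices with $\mathcal H=[H_{i+j}]_{i,j=0}^{q-1}\succ0$. After $O(qs^3\log^2(2q))$ flops, each product with $\mathcal H^{-1}$ takes $O(qs^2\log(2q))$ flops. The memory is $O(qs^2)$.*

*Proof.* Put $H_i=0$ for $i\ge2q$. For $s\times s$ matrix polynomials, define $\langle P,Q\rangle=\sum_{i,j}P_i^TH_{i+j}Q_j$. Since $\mathcal H\succ0$, Gram–Schmidt gives monic orthogonal polynomials $\pi_0,\dots,\pi_q$, with $h_j=\langle\pi_j,\pi_j\rangle\succ0$ for $j<q$. Since $\langle xP,Q\rangle=\langle P,xQ\rangle$, they satisfy
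$$\pi_{j+1}=x\pi_j-\pi_j\alpha_j-\pi_{j-1}\beta_j,\qquad \alpha_j=h_j^{-1}\langle\pi_j,x\pi_j\rangle,\quad\beta_j=h_{j-1}^{-1}h_j,$$
where $\pi_{-1}=0$ and $h_{-1}=I$.

Define the series $e_j(z)=\sum_{i\ge0}\langle x^{j+i}I,\pi_j\rangle z^i$ and $e_{-1}=I$. Then $e_0=\sum_iH_iz^i$, and
$$z^2\,[\,e_{j+1}\ \ e_j\,]=[\,e_j\ \ e_{j-1}\,]\begin{bmatrix}I-z\alpha_j&z^2I\\-\beta_j&0\end{bmatrix}.$$
The coefficients of $z^0$ and $z^1$ determine $\beta_j$ and $\alpha_j$. So $\ell$ consecutive steps depend only on $e_j,e_{j-1}$ modulo $z^{2\ell}$, and their combined transfer matrix has degree at most $2\ell$.

To perform $2\ell$ steps, perform $\ell$ recursively, advance the two series by the transfer matrix, perform the remaining $\ell$, and multiply the two transfer matrices. With FFT multiplication this yields all $\alpha_j,\beta_j$ within the stated time and memory. A depth-first product tree then yields $\pi_{q-1}$ and $\pi_q$, and $h_{q-1}=\beta_0\cdots\beta_{q-1}$.

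Orthogonality gives the first equality below. The second is the Christoffel–Darboux identity, obtained by telescoping the recurrence:
$$\sum_{i,j}[\mathcal H^{-1}]_{ij}x^iz^j=\sum_{j<q}\pi_j(x)h_j^{-1}\pi_j(z)^T=\frac{\pi_q(x)h_{q-1}^{-1}\pi_{q-1}(z)^T-\pi_{q-1}(x)h_{q-1}^{-1}\pi_q(z)^T}{x-z}.$$
Expand $(x-z)^{-1}=\sum_{l\ge0}z^lx^{-l-1}$. A product with $\mathcal H^{-1}$ then reduces to four convolutions of a matrix sequence with a vector sequence, each of length $O(q)$. ∎

**Lemma 4.** *Let $\mathbf S\succ0$ have order $N\ge2$, and let $1\le s\le N$. With probability one, a set-up of $O(N)$ products with $\mathbf S$ and $O(N^2+Ns^2\log^2N)$ other flops allows $\mathbf S^{-1}$ to be applied exactly. Each application takes $O(N/s)$ products and $O(N^2/s+Ns\log N)$ other flops. The memory is $O(Ns)$ plus that of one product.*

*Proof.* Pad $\mathbf S$ with an identity block so that $N=qs$. Let $\Delta=\operatorname{diag}(d_1I_s,\dots,d_qI_s)$ with independent Gaussian $d_i$, and set
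$$F=\Delta\mathbf S\Delta,\qquad B=[I_s\ \cdots\ I_s]^T,\qquad K=[B,\ FB,\ \dots,\ F^{q-1}B].$$
We claim that $\det K$ is a nonzero polynomial in $d$. This is clear for $q=1$. At $d_q=0$ the last block row of $K$ is $[I,0,\dots,0]$, so $\det K=\pm\det F'\det K'$. Here the primes denote the same construction for the leading principal submatrix of order $(q-1)s$. That submatrix is positive definite, so the claim follows by induction.

Thus $K$ and $\Delta$ are almost surely invertible, and
$$\mathbf S^{-1}=\Delta K\mathcal H^{-1}K^T\Delta,\qquad\mathcal H=K^TFK\succ0.$$
The matrix $\mathcal H$ is block Hankel with $H_i=B^TF^{i+1}B$. These blocks take $2N$ products to compute, one column of $B$ at a time. Applying $B$ or $B^T$ takes $O(N)$ flops. Applying $K^T$, or $K$ by Horner's rule, takes $q-1$ products and does not require storing $K$. Lemma 3 completes the proof. ∎

### B. Extending to the Hessian matrix

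**Lemma 5.** *Let $\mathcal L:\mathbb S_E\to\mathbb R^{n\times k}$ be linear, and suppose that $\mathcal L$ and its adjoint $\mathcal L^*$ can be applied in $O(Mk)$ flops and $O(M)$ memory. For $1\le s\le nk$, with probability one, equations with*
$$\tilde{\mathbf H}=\mathbf A^T(I+\mathcal L^*\mathcal L)\mathbf A\tag{2}$$
*can be solved exactly in $O(M+nks)$ memory, at the following costs:*

- *set-up: $O(Mnk^2+nks^2\log^2n)$ flops, including $O(nk)$ data products;*
- *each solve: $O(Mnk^2/s+nks\log n)$ flops, including $O(nk/s)$ data products.*

*Proof.* The Sherman–Morrison–Woodbury formula reduces a solve with (2) to a solve with $\mathbf S=I+\mathcal L\mathbf A(\mathbf A^T\mathbf A)^{-1}\mathbf A^T\mathcal L^*$. This matrix has order $nk$ and is applied in $O(Mk)$ flops. Use Lemma 4. ∎

We avoid the size-$n$ eigendecomposition of [1] by using a Nyström approximation; compare [14].

**Lemma 6.** *In $O(n^2k\log n)$ flops and $O(nk)$ working memory, one can compute $\tilde W=\tau I+UU^T$, with $\tau>0$ and $U\in\mathbb R^{n\times k}$, such that with probability at least $1-1/n$,*
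$$\alpha\tilde W\preceq W\preceq16\kappa_0\,\alpha\tilde W\quad\text{for some }\alpha>0.$$

*Proof.* Let $Q=W^d\Omega$ with $\Omega\in\mathbb R^{n\times k}$ Gaussian. Set $U=WQ(Q^TWQ)^{-1/2}$ and $W_0=W-UU^T$. Then
$$x^TW_0x=\min_{z\in\operatorname{range}Q}(x-z)^TW(x-z).$$
Let $x'$ be the component of $x$ along the eigenvalues of $W$ above $2\lambda_{k+1}$. By Proposition 2, the range of $Q$ contains a vector $z=x'+e$, where $e$ lies along the last $n-k$ eigenvectors and $\|e\|\le2^{-d}\|\Xi\|\|x\|$. A suitable $d=O(\log n)$ makes $\|e\|\le\|x\|$.

Now $x-z$ has norm at most $2\|x\|$ and lies along eigenvalues at most $2\lambda_{k+1}$. Hence $0\preceq W_0\preceq8\lambda_{k+1}I$. Also $W_0Q=0$, and $\lambda_{n-k}(W_0)\ge\lambda_n(W)$ by interlacing. Therefore $\tau=\operatorname{tr}W_0/(n-k)$ lies in $[\lambda_n,8\lambda_{k+1}]$. It follows that $\tilde W\preceq(2\tau/\lambda_n)W$ and $W\preceq(8\lambda_{k+1}/\tau)\tilde W$. ∎

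For symmetric $Y$, expanding the trace gives
$$\operatorname{tr}(\tilde WY\tilde WY)=\tau^2\left(\|Y\|_F^2+\|\mathcal LY\|_F^2\right),\qquad\mathcal LY=\tau^{-1}(2\tau I+UU^T)^{1/2}YU.\tag{3}$$
So $\mathbf A^T(\tilde W\otimes\tilde W)\mathbf A$ equals $\tau^2$ times (2). The square root in (3) is a scaled identity plus a rank-$k$ matrix, so Lemma 5 applies.

### C. Complexity analysis

**Algorithm 1.** *Input:* $W$, $r$, $k$, $\epsilon$. *Output:* an $\epsilon$-accurate solution of (1).

1. (Formation) Compute $\tau$ and $U$ by Lemma 6, and define $\mathcal L$ by (3).
2. (Factorization) Run the set-up of Lemma 5 with $s=\min\{k^2,\lceil n/k\rceil\}$.
3. (Solution) Run PCG on (1) with the preconditioner (2).

**Theorem 7.** *Under Assumption 2, with probability at least $1-1/n$, Algorithm 1 reaches an $\epsilon$-accurate solution in*
$$O\!\left(Mnk^2+n^2k\log n+M(n+k^3)\,\kappa_0\log(1/\epsilon)\right)\text{ flops},$$
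*where $M=O(m+nk)$. Apart from the read-only input $W$, it uses $O(m+\min\{nk^3,n^2\})$ memory.*

*Proof.* The order relations of Lemma 6 pass to Kronecker squares. By Proposition 1, PCG therefore needs $O(\kappa_0\log(1/\epsilon))$ iterations.

A product with $\mathbf H$ needs only the entries of $WYW$ on $E$, where $Y=\mathbf Ay$; see also [15]. For each column $w_j$ of $W$, compute $Yw_j$, and then $w_i^T(Yw_j)$ for all $(i,j)\in E$. This takes $O(Mn)$ flops in total and $O(M)$ memory.

Finally, $s\le k^2$ and $s\le2n^{2/3}$. Hence
$$nks^2\log^2n=O(n^2k^3)=O(Mnk^2),\qquad nks\log n=O(Mn).$$
Also $Mnk^2/s\le M(n+k^3)$ and $nks\le\min\{nk^3,2n^2\}$. Substitute these into Lemma 5 and add the cost of Lemma 6. ∎

## IV. Solving the SDP with the Preconditioner Alone

We now replace the outer interior-point iteration by logarithmically many stages. Each stage sets up one matrix of the form (2) and halves the bound on the error in an estimate of the range of $X^\star$. Put
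$$\gamma=1/\chi,\qquad a=\gamma/16,\qquad\delta=\gamma a/300,\qquad\xi=\delta/(7k).$$

### A. The main idea

A stage begins with $t\ge1$ and a matrix $V\in\mathbb R^{n\times k}$ with orthonormal columns such that
$$\operatorname{dist}(V,X^\star)\le1/t.\tag{4}$$
For $t=1$, every $V$ qualifies. Define the scaling and the scaled solutions
$$D=I+(t-1)VV^T,\qquad\bar X=t^2D^{-1}X^\star D^{-1},\qquad\bar S=DS^\star D.$$
The matrices $\bar X$ and $\bar S$ have ranks $k$ and $n-k$. The next lemma shows that they remain well conditioned, and that constant accuracy in the scaled problem suffices.

**Lemma 8.** *Under (4), the nonzero eigenvalues of $\bar X$ and $\bar S$ lie in $[\gamma,2]$. If $\operatorname{dist}(\bar V,\bar X)\le1/6$, then $\|Dv\|\ge t\|v\|/2$ for all $v\in\operatorname{range}\bar V$, and $\operatorname{dist}(D\bar V,X^\star)\le1/(2t)$.*

*Proof.* We have $D^2=I+(t^2-1)VV^T$ and $t^2D^{-2}=I+(t^2-1)(I-VV^T)$. The ranges of $X^\star$ and $S^\star$ are orthogonal complements. So (4) gives, for unit vectors $x$,
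$$1\le\|Dx\|^2\le2\ \text{ on }\operatorname{range}S^\star,\qquad1\le t^2\|D^{-1}x\|^2\le2\ \text{ on }\operatorname{range}X^\star.$$
The eigenvalues in question are the squared nonzero singular values of $tD^{-1}(X^\star)^{1/2}$ and $D(S^\star)^{1/2}$. This proves the first claim.

Write a unit vector $v\in\operatorname{range}\bar V$ as an orthogonal sum $u+e$, with $u\in\operatorname{range}\bar X$ and $\|e\|\le1/6$. Then $Du\in\operatorname{range}X^\star$, so $\|Du\|\ge t\|u\|/\sqrt2$. Hence
$$\|Dv\|\ge t\left(\sqrt{35/72}-1/6\right)\ge t/2.$$
The distance from $Dv$ to $\operatorname{range}X^\star$ is $\|P_{S^\star}De\|\le\sqrt2/6<1/4$. Dividing by $\|Dv\|$ proves the last claim. ∎

### B. A penalty that exposes the range

A nearly optimal dual slack can have more than $k$ small eigenvalues, and then it need not reveal the range of $\bar X$. We use a convex penalty that forces a spectral gap. Let
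$$\phi(x)=\tfrac\gamma2(a-x)_++3(-x)_+,\qquad\psi(S)=\sum_{j=1}^{k+1}\phi(\nu_j(S))-k\phi(0).$$
The function $\phi$ is nonnegative, nonincreasing, convex and $3.5$-Lipschitz. By the inequalities of Jensen and Ky Fan, $\psi(S)+k\phi(0)$ is the maximum of $\sum_j\phi(v_j^TSv_j)$ over orthonormal $v_1,\dots,v_{k+1}$. So $\psi$ is convex and $5\sqrt k$-Lipschitz in the Frobenius norm. Also $\psi(\bar S)=0$.

Let the columns of $V_S$ be eigenvectors of $S$ for $\nu_1,\dots,\nu_k$. Every rank-$k$ orthogonal projector $P$ satisfies
$$P\bullet S\ge\sum_{j\le k}\nu_j+(\nu_{k+1}-\nu_k)\operatorname{dist}(P,V_S)^2.\tag{5}$$
Indeed, the diagonal entries $p_j\in[0,1]$ of $P$ in the eigenbasis obey $\sum_{j\le k}(1-p_j)=\sum_{j>k}p_j\ge\operatorname{dist}(P,V_S)^2$.

**Lemma 9.** *Every symmetric $S$ satisfies $\bar X\bullet S+\psi(S)\ge0$. If $\bar X\bullet S+\psi(S)\le2\delta$, then*
$$\nu_1\ge-2\delta,\qquad\min\{\nu_{k+1},\,\nu_{k+1}-\nu_k\}\ge a/2,\qquad|\bar X\bullet S|\le4\delta,\qquad\operatorname{dist}(V_S,\bar X)\le1/12.$$

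*Proof.* Put $\Sigma_\pm=\sum_{j\le k}(\pm\nu_j)_+$ and $\Theta=(\nu_{k+1}-\nu_k)\operatorname{dist}(V_S,\bar X)^2$. The matrix $\bar X-\gamma P_{\bar X}$ is positive semidefinite, with rank at most $k$ and norm at most $2-\gamma$. Its inner product with $S$ is therefore at least $-(2-\gamma)\Sigma_-$. Adding $\gamma$ times (5) gives
$$\bar X\bullet S\ge\gamma\Sigma_+-2\Sigma_-+\gamma\Theta.$$
Directly from the definition,
$$\psi(S)\ge-\tfrac\gamma2\Sigma_++3\Sigma_-+\tfrac\gamma2(a-\nu_{k+1})_+.$$
The sum of these inequalities is
$$\bar X\bullet S+\psi(S)\ge\tfrac\gamma2\left[\Sigma_++(a-\nu_{k+1})_+\right]+\Sigma_-+\gamma\Theta\ge0.$$

Suppose that the left side is at most $2\delta$. Then $\Sigma_-\le2\delta$, and the bracket is at most $a/75$. So both $\nu_{k+1}$ and $\nu_{k+1}-\nu_k$ are at least $74a/75$. Next, $\Theta\le a/150$ gives $\operatorname{dist}(V_S,\bar X)^2\le1/148$. Finally, $-2\Sigma_-\le\bar X\bullet S\le2\delta+\frac\gamma2\Sigma_+\le4\delta$. ∎

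### C. A sparse representation of the scaled problem

The scaled slack $DS(y)D$ is dense. We represent it by a pair $w=(Y,Z)\in\mathbb S_E\times\mathbb R^{n\times k}$, with $\|w\|^2=\|Y\|_F^2+\|Z\|_F^2$. Define
$$\mathcal Mw=Y+ZV^T+VZ^T,\qquad\mathcal LY=(t-1)YV+\tfrac12(t-1)^2VV^TYV.\tag{6}$$
Then $\mathcal M(Y,\mathcal LY)=DYD$, and $\|\mathcal Mw\|_F\le\sqrt5\|w\|$ for every $t$. All the ill-conditioning is confined to the parametrization of the affine set
$$\mathcal F=\{w(y):y\in\mathbb R^m\},\qquad w(y)\triangleq(S(y),\mathcal LS(y)).$$
The orthogonal projection $\Pi$ onto $\mathcal F$ is a least-squares problem in $y$ with normal matrix (2). Lemma 5 solves it exactly.

Let $w^\star=w(y^\star)=(S^\star,Z^\star)$. Since $V^TZ^\star$ is symmetric,
$$2\|Z^\star\|_F^2\le\|Z^\star V^T+VZ^{\star T}\|_F^2=\|\bar S-S^\star\|_F^2\le4n.$$
Thus $\|w^\star\|\le R\triangleq2\sqrt n$.

One further solve gives $c=t^2(\mathbf A\tilde{\mathbf H}^{-1}b,\ \mathcal L\mathbf A\tilde{\mathbf H}^{-1}b)$, which satisfies
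$$\langle c,w(y)-w^\star\rangle=t^2(\mathrm{opt}-b^Ty)=\bar X\bullet\mathcal Mw(y).\tag{7}$$
As $c$ is parallel to $\mathcal F$, (7) implies $\|c\|\le\sqrt5\|\bar X\|_F\le2\sqrt{5k}$. The objective of the stage is
$$f(w)=\langle c,w-w^\star\rangle+\psi(\mathcal Mw).$$
It is convex and $G$-Lipschitz with $G\triangleq16\sqrt k$. It vanishes at $w^\star$, and it is nonnegative on $\mathcal F$ by (7) and Lemma 9. The algorithm never needs its value.

Approximate subgradients of $f$ come from subspace iteration.

**Lemma 10.** *Let $\|S\|\le B$ and $0<\alpha\le1\le B$. Let $\theta_1\le\dots\le\theta_{2k}$ be the Ritz values of $S$ on the range of $(2BI-S)^d\Omega$, where $\Omega\in\mathbb R^{n\times2k}$ is Gaussian. For a suitable $d=O\big(\frac B\alpha\log\frac{nB}{\xi p}\big)$, with probability at least $1-p$, every $j\le2k$ satisfies*
$$\theta_j\le\nu_j+\alpha+\xi,\qquad\text{and}\qquad\theta_j\le\nu_j+\xi\ \text{ if }\ \nu_j+\alpha\le\nu_{2k+1}.$$

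*Proof.* In Proposition 2, take a unit vector $x$ supported on the first $j$ coordinates. The corresponding vector $z$ in the range has $\|z\|\ge1$. Its component along the indices $i>2k$ with $\nu_i\ge\nu_j+\alpha$ has norm at most
$$\|\Xi\|\left(1-\tfrac{\alpha}{3B}\right)^d\le\sqrt{\xi/(2B)}.$$
The rest of $z$ lies along eigenvalues at most $\nu_j+\alpha$, or at most $\nu_j$ in the second case. This bounds the Rayleigh quotient on a $j$-dimensional subspace. Apply the Courant–Fischer theorem. ∎

Subspace iteration can be slow when $\|S\|$ is large or when $S$ has many small eigenvalues. In both situations we can instead move closer to $w^\star$.

**Lemma 11.** *Given $w$, an oracle using $O(\chi Mk\log(n\chi/p))$ flops, $O(M)$ memory and no data products returns one of the following:*

1. *a correction $w'$ with $\|w'-w^\star\|^2\le\|w-w^\star\|^2-\gamma^2/45$;*
2. *a vector $g$ with $\|g\|\le G$ and $\langle g,w-w^\star\rangle\ge f(w)-\delta$.*

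*Its answer is wrong with probability at most $2p$.*

*Proof.* Let $S=\mathcal Mw$. Multiplying $S$ by an $n\times2k$ matrix takes $O(Mk)$ flops. So does applying $\mathcal M^*$ to a factored matrix of rank at most $2k$.

Suppose that a symmetric $Q$ satisfies
$$\|Q\|_F\le1,\qquad Q\bullet(S-\bar S)\ge\gamma/3.\tag{8}$$
Then $w'=w-\frac\gamma{15}\mathcal M^*Q$ is a correction, because the squared distance to $w^\star$ changes by at most $-2\gamma^2/45+5\gamma^2/225$.

First run $O(\log(n/p))$ steps of the power method from a Gaussian vector. With probability at least $1-p$, this gives a unit vector $v$ with $\|Sv\|\ge\|S\|/2$. If $\|Sv\|>3$, then the symmetric part of $Svv^T/\|Sv\|$ satisfies (8), since $\|\bar S\|\le2$.

Otherwise $\|S\|\le6$. Apply Lemma 10 with $B=6$ and $\alpha=a$, obtaining orthonormal Ritz vectors $v_1,\dots,v_{2k}$. Ky Fan's inequality gives $\sum_jv_j^T\bar Sv_j\ge k\gamma$. So if $\theta_{2k}\le\gamma/4$, the matrix $Q=-(2k)^{-1/2}\sum_jv_jv_j^T$ satisfies (8).

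In the remaining case $\theta_{2k}>4a$, so $\nu_{2k+1}\ge3a-\xi\ge2a$. Hence $\theta_j\le\nu_j+\xi$ whenever $\nu_j\le a$, while $\phi(\nu_j)=0$ for the other indices. It follows that
$$\sum_{j\le k+1}\phi(\theta_j)\ge\psi(S)+k\phi(0)-\delta.$$
Take $Q=\sum_{j\le k+1}\phi'(\theta_j)v_jv_j^T$, where $\phi'$ denotes any subgradient. Then $\|Q\|_F\le5\sqrt k$. By convexity of $\phi$,
$$Q\bullet(S-\bar S)\ge\sum_{j\le k+1}\left[\phi(\theta_j)-\phi(v_j^T\bar Sv_j)\right]\ge\psi(S)-\delta.$$
The last step uses $\sum_j\phi(v_j^T\bar Sv_j)\le\operatorname{tr}\phi(\bar S)=k\phi(0)$. Return $g=c+\mathcal M^*Q$. ∎

### D. Saving projections

The projected subgradient method would use $O(\chi^4nk)$ projections, which is too many. We adapt the sliding scheme of Lan, Lee and Zhou [16] to need only the square root of this number.

Put $J=\lceil4GR/\delta\rceil=O(\chi^2\sqrt{nk})$ and $\beta=G/R$. Initialize $u=x_0=\Pi(0)$ and $r_0=\sigma_0=0$. For $j=1,\dots,J$, do the following.

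1. Set $z_j=\beta(\sigma_{j-1}+r_{j-1})$.
2. Repeat $J$ times: call the oracle at $u$, replacing $u$ by each correction, until it returns a vector $g$. Then replace $u$ by
$$u^+=\frac{x_{j-1}+Ju-(g+z_j)/\beta}{J+1}.$$
3. Let $x_j$ be the mean of these $J$ points $u^+$. Set $r_j=x_j-\Pi(x_j)$ and $\sigma_j=\sigma_{j-1}+r_j$.

The output is $\hat w=\frac1J\sum_{j=1}^J\Pi(x_j)\in\mathcal F$.

**Lemma 12.** *If all oracle answers are right, there are at most $J^2+O(n\chi^2)$ oracle calls. Moreover, $f(\hat w)\le2\delta$ and $\|\mathcal M\hat w\|\le14R$.*

*Proof.* Write $e(w)=\|w-w^\star\|^2$ and $x=x_{j-1}$. The update means that $g+z_j=\beta(x-u^+)+\beta J(u-u^+)$. Therefore
$$\langle g+z_j,u^+-w^\star\rangle=\tfrac\beta2\left[e(x)-e(u^+)-\|u^+-x\|^2\right]+\tfrac{\beta J}2\left[e(u)-e(u^+)-\|u^+-u\|^2\right].$$
Also $\langle g,u^+-w^\star\rangle\ge f(u^+)-\delta-2G\|u^+-u\|$. Maximizing over $\|u^+-u\|$ gives
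$$f(u^+)+\langle z_j,u^+-w^\star\rangle+\tfrac\beta2\left[e(u^+)+\|u^+-x\|^2\right]\le\delta+\tfrac{2G^2}{\beta J}+\tfrac\beta2e(x)+\tfrac{\beta J}2\left[e(u)-e(u^+)\right].\tag{9}$$
The left side is convex in $u^+$. After averaging over round $j$, we may therefore replace $u^+$ there by $x_j$.

The vector $z_j$ is normal to $\mathcal F$, and $\|r_j-r_{j-1}\|\le\|x_j-x_{j-1}\|$. Hence
$$\langle z_j,x_j-w^\star\rangle=\beta\langle\sigma_{j-1}+r_{j-1},r_j\rangle\ge\tfrac\beta2\left[\|\sigma_j\|^2-\|\sigma_{j-1}\|^2-\|x_j-x_{j-1}\|^2\right].$$
Suppose that $K_i$ corrections occur in the first $i$ rounds. Since $e(x_0)\le R^2$, the differences $e(u)-e(u^+)$ in those rounds sum to at most $R^2-K_i\gamma^2/45$. Summing the averaged inequalities (9) gives
$$\sum_{j\le i}f(x_j)+\tfrac\beta2\left[\|\sigma_i\|^2+e(x_i)+K_i\gamma^2/45\right]\le i\delta+3GR.$$

Let $\hat w_i=\frac1i\sum_{j\le i}\Pi(x_j)=\frac1i\big(\sum_{j\le i}x_j-\sigma_i\big)$. Then $if(\hat w_i)\le\sum_{j\le i}f(x_j)+G\|\sigma_i\|$, and $G\|\sigma_i\|\le\frac\beta2\|\sigma_i\|^2+\frac12GR$. Thus
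$$if(\hat w_i)+\tfrac\beta2\left[e(x_i)+K_i\gamma^2/45\right]\le i\delta+3.5\,GR\le8.5\,GR.$$
Taking $i=J$ in the first inequality gives $f(\hat w)\le2\delta$. Since $f\ge0$ on $\mathcal F$, we also have $e(x_i)+K_i\gamma^2/45\le17R^2$ for all $i$. This bounds $K_J$ and gives $\|\hat w-w^\star\|\le5R$. So $\|\mathcal M\hat w\|\le6\sqrt5R\le14R$. ∎

### E. Recovering the solution

Let $\rho(X)$ be the Frobenius distance from $X$ to $\{X:\mathbf A^TX=b\}$, so that
$$\rho(X)^2=(\mathbf A^TX-b)^T(\mathbf A^T\mathbf A)^{-1}(\mathbf A^TX-b).$$
We call $(X,y)$ an *$\epsilon$-solution* if
$$X\succeq0,\qquad\rho(X)\le\epsilon,\qquad|C\bullet X-\mathrm{opt}|\le\epsilon(1+\|C\|_F),$$
$$S(y)\succeq-\epsilon I,\qquad|b^Ty-\mathrm{opt}|\le\epsilon.$$

**Lemma 13.** *Suppose that (4) holds with $t\ge8n/\epsilon$, and that $f(w(y))\le2\delta$. Then one can compute $\Lambda$ such that $(V\Lambda V^T,y)$ is an $\epsilon$-solution. This takes $O(k\chi^2)$ eigendecompositions of order $k$, and as many solves with one positive definite matrix of order $k(k+1)/2$. That matrix can be applied in $O(Mk)$ flops, including $O(1)$ data products.*

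*Proof.* Let $S=DS(y)D$. By (7) and Lemma 9, $|b^Ty-\mathrm{opt}|\le4\delta/t^2\le\epsilon$.

Split any vector as $x=v+e$, with $v\in\operatorname{range}V_S$ and $e$ orthogonal to that range. Lemmas 8 and 9 give $\|Dx\|\ge t\|v\|/2-t\|e\|$. So $\|v\|^2\le8\|Dx\|^2/t^2+8\|e\|^2$, and
$$x^TSx\ge-2\delta\|v\|^2+\tfrac a2\|e\|^2\ge-16\delta\|Dx\|^2/t^2.$$
Hence $S(y)\succeq-t^{-2}I\succeq-\epsilon I$.

For the primal, put $\omega=\gamma^2t^2/(32k)$. On symmetric $k\times k$ matrices, define
$$h(\Gamma)=\min_\Lambda\ \tfrac12\|\Lambda-\Gamma\|_F^2+\tfrac\omega2\rho(V\Lambda V^T)^2.$$
The minimizer $\Lambda(\Gamma)$ solves a linear system of the stated kind. As a Moreau envelope, $h$ is convex with $1$-Lipschitz gradient $\Gamma-\Lambda(\Gamma)$.

Let $\mathcal C=\{\Gamma:\frac\gamma2I\preceq\Gamma\preceq I\}$, whose squared diameter is at most $k$. By (4), the matrix $\Gamma^\star=V^TX^\star V$ lies in $\mathcal C$ and satisfies $\|V\Gamma^\star V^T-X^\star\|_F\le2\sqrt k/t$. So $h(\Gamma^\star)\le\gamma^2/16$.

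Projected gradient descent on $\mathcal C$ with unit step has error at most $k/(2i)$ after $i$ steps [17, Theorem 10.21]. After $\lceil8k\chi^2\rceil$ steps, therefore, $h(\Gamma)\le\gamma^2/8$. Take $\Lambda=\Lambda(\Gamma)$ and $X=V\Lambda V^T$. Then $\|\Lambda-\Gamma\|_F\le\gamma/2$, so $0\preceq\Lambda\preceq2I$. Also $\rho(X)\le\sqrt{8k}/t\le\epsilon$.

Finally, $C\bullet X-\mathrm{opt}=S^\star\bullet X+(C-S^\star)\bullet(X-X^\star)$, and $C-S^\star$ lies in the range of $\mathbf A$. Thus
$$|C\bullet X-\mathrm{opt}|\le2k/t^2+(\|C\|_F+\sqrt n)\sqrt{8k}/t\le\epsilon(1+\|C\|_F).\qquad∎$$

### F. Complexity analysis

**Algorithm 2.** *Input:* the data, $k$, $\chi$, $\epsilon$. *Output:* an $\epsilon$-solution with $X$ in rank-$k$ factored form. Start with $t=1$ and any $V$ with orthonormal columns.

1. (Factorization) Run the set-up of Lemma 5 for the map $\mathcal L$ in (6), with $s=\lceil\sqrt{nk}\rceil$. Compute $c$.
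2. (Solution) Compute $\hat w=w(y)$ as in Section IV-D.
3. (Recovery) If $t\ge8n/\epsilon$, apply Lemma 13 and stop.
4. (Rescaling) Apply Lemma 10 to $S=\mathcal M\hat w$ with $B=14R$ and $\alpha=a/2$. Let $\bar V$ hold the first $k$ Ritz vectors. Replace $V$ by an orthonormal basis for the range of $D\bar V$, double $t$, and return to Step 1.

**Theorem 14.** *Under Assumptions 1 and 2, with probability at least $1-1/n$, Algorithm 2 returns an $\epsilon$-solution in*
$$\tilde O\!\left(\chi^5Mnk^2\log(1/\epsilon)\right)\text{ flops}\qquad\text{and}\qquad O\!\left(M+(nk)^{3/2}\right)\text{ memory}.$$
*It makes $O(\chi^2nk\log(n/\epsilon))$ data products.*

*Proof.* Suppose first that all randomized steps succeed and that (4) holds. By Lemma 12, the conclusions of Lemma 9 hold for $S=\mathcal M\hat w$. In Step 4 we therefore have $\theta_j\le\nu_j+\xi$ for $j\le k$. Inequality (5) gives
$$\operatorname{dist}(\bar V,V_S)^2\le2k\xi/a<1/144.$$
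So $\operatorname{dist}(\bar V,\bar X)\le1/6$, and Lemma 8 shows that (4) holds in the next stage. There are $O(\log(n/\epsilon))$ stages, and Lemma 13 proves correctness.

The costs in one stage are as follows.

- The set-up takes $\tilde O(Mnk^2)$ flops and $O(nk)$ data products.
- There are $J+2=O(\chi^2\sqrt{nk})$ solves. Each takes $\tilde O(Mk\sqrt{nk})$ flops and $O(\sqrt{nk})$ data products.
- There are $O(\chi^4nk)$ oracle calls, each taking $\tilde O(\chi Mk)$ flops.
- Step 4 takes $\tilde O(\chi\sqrt n\,Mk)$ flops.

For the recovery, pad the matrix of Lemma 13 to order $nk$ and use Lemma 4 with the same $s$. Since $k\le\sqrt{nk}$, this fits within the cost of one stage. Besides the factorization, we store $O(1)$ arrays of size $O(M)$.

It remains to bound the failure probability. An exact subgradient of $f$ is always a right oracle answer. So any initial sequence of right answers extends to a complete run of right answers, and obeys the count in Lemma 12. The first wrong answer, if any, must therefore occur within $O(\chi^4nk\log(n/\epsilon))$ calls. Take $1/p$ to be a sufficiently large multiple of $n$ times this number, and apply a union bound. ∎

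Each factor $Mk$ above is the cost of $O(1)$ matrix products with dimensions at most $n$, $n$ and $2k$. For $k\le n^{0.3}$, fast rectangular multiplication performs these in $n^{2+o(1)}$ flops [18]. With dense storage, the term $Mnk^2$ in Theorems 7 and 14 then becomes $n^{3+o(1)}k$.

### G. Relation with prior work

The identity-plus-low-rank metric and its Woodbury reduction are from [1]. Alternating a first-order method with a change of metric is the principle of projection-and-rescaling algorithms [19]. Saving projections goes back to [16] and [20], and our corrections resemble the infeasible projections of [21]. Recovering $X$ from an approximate null space of the slack is the approach of [6].

The new steps are Lemmas 8, 9 and 11, together with the representation (6). They make every stage a constant-accuracy problem whose cost depends only on the dimensions and $\chi$.

## V. A Lower Bound

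Algorithms 1 and 2, like Algorithm 1 of [1], access the values of $\mathbf A$ only through data products. They remain correct whatever those products cost. We now bound the number of products that any such algorithm needs. For general linear regression, nearly linear lower bounds were proved in [22]. Our argument must also allow products with $(\mathbf A^T\mathbf A)^{-1}$.

Let $N$ be odd, and let $Q$ be a Haar orthogonal matrix of order $N$, conditioned on either sign of its determinant. It has the trivial eigenvalue $\det Q$ and $(N-1)/2$ pairs $e^{\pm i\vartheta}$. For $\det Q=1$, the angles in $[0,\pi]$ have intensity
$$\frac2\pi\sum_{j=0}^{(N-3)/2}\sin^2\frac{(2j+1)\vartheta}2\le\frac N\pi.$$
For $\det Q=-1$, cosines replace the sines [23, Ch. 3]. Since $|1-e^{i\vartheta}|\ge2\vartheta/\pi$, in both cases
$$\Pr[\text{a nontrivial eigenvalue lies within }\eta\text{ of }1]\le N\eta/2.\tag{10}$$

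**Lemma 15.** *Let $Q$ be Haar with $\det Q=1$. An algorithm making at most $N-2$ products with $Q$ or $Q^T$ finds $v\ne0$ with $\|v-Qv\|\le\|v\|/N$ with probability at most $1/2$.*

*Proof.* Add the query $Qv$, so that success is determined by the transcript. Run the algorithm on an unconditioned Haar matrix. The transcript specifies $Q$ on a subspace of dimension at most $N-1$. Given the transcript, $Q$ is uniform among the orthogonal matrices that agree with it on that subspace.

Composing with a reflection that fixes the subspace reverses the determinant. So the transcript is independent of $\det Q$, and the success probability is the same for both signs. For $\det Q=-1$ it is at most $1/2$, by (10). ∎

**Theorem 16.** *Let $n$ be sufficiently large and $nk\le m\le n^2/10$. Consider a randomized algorithm that knows $E$ and otherwise accesses $\mathbf A$ only through data products. Suppose that, on every instance and with probability at least $2/3$, it performs one of these tasks:*

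*(a) it finds a $\frac12$-accurate solution of (1) when $\kappa_0=1$;*

*(b) it finds an $n^{-10}$-solution when Slater's condition and Assumption 1 hold with $\chi=2$.*

*Then it makes more than $nk/4$ data products in the worst case.*

*Proof.* Let $N$ be the largest odd integer at most $nk/3$. Partition $X$ into three blocks of orders $k$, $\lceil(n-k)/2\rceil$ and $\lfloor(n-k)/2\rfloor$. Let $x(X)$ list $N$ entries of $X_{21}$, and let $z(X)$ list $N$ entries above the diagonal of $X_{33}$. There is room for both because $k\le n/10$.

With $Q$ as in Lemma 15, impose
$$(I-Q)\,x(X)+(I+Q)\,z(X)=0.\tag{11}$$
For task (b), also impose $X_{11}=I$ and $x_1(X)=N^{-3}$. Bring the number of constraints up to $m$ by setting entries of $X_{23}$ to zero.

We have $(I-Q)(I-Q)^T+(I+Q)(I+Q)^T=4I$. So $\mathbf A^T\mathbf A$ depends on $Q$ only through $Qe_1$, and it is almost surely invertible. After the query $Qe_1$, each data product needs at most one product with $Q$ or $Q^T$.

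Let $u$ be the unit vector with $Qu=u$ and $u_1>0$. Up to sign, it is uniform on the sphere. Together with (10), this shows that with probability at least $4/5$,
$$u_1\ge\frac1{10\sqrt N}\quad\text{and the other }N-1\text{ singular values of }I-Q\text{ are at least }\frac1{5N}.\tag{12}$$
We show that under (12), success at either task yields a vector $v$ as in Lemma 15. Since $\frac45\cdot\frac23>\frac12$ and $nk/4+1\le N-2$, the theorem follows.

*Task (a).* Take $W=\operatorname{diag}((1+N^4)I_k,I)$ and $r=e_1$. Then $\mathbf H$ is block diagonal, with leading block
$$2I+\tfrac12N^4(I-Q)(I-Q)^T.$$
By (12), $\|\mathbf H^{-1}r\|_{\mathbf H}^2=u_1^2/2+O(N^{-2})=(1+o(1))u_1^2/2$.

Let $v$ consist of the first $N$ entries of a $\frac12$-accurate $y$. The component of the error along $u$ gives $|u^Tv-u_1/2|\le(1+o(1))u_1/4$, so $\|v\|\ge u_1/5$. Also $N^2\|v-Qv\|\le\sqrt2\|y\|_{\mathbf H}=O(u_1)$. Thus $\|v-Qv\|=O(N^{-2})\|v\|$.

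*Task (b).* Take $C=\operatorname{diag}(0,I,I)$ and $x^\star=N^{-3}u/u_1$. Put $\zeta=2N^{-3}/u_1^2$. The vector $2x^\star-\zeta e_1$ is orthogonal to $u$ and has norm $O(N^{-2})$. By (12), it equals $(I-Q)^Tw$ for some $w$ with $\|w\|=O(1/N)$.

Let $K$ hold $x^\star$ in the positions of $x$. Let the symmetric matrix $Z$ hold $\frac12(I+Q)^Tw$ in the positions of $z$. All their other entries are zero. Set
$$X^\star=\begin{bmatrix}I&K^T&0\\K&KK^T&0\\0&0&0\end{bmatrix},\qquad S^\star=\begin{bmatrix}K^TK&-K^T&0\\-K&I&0\\0&0&I-Z\end{bmatrix}.$$
The matrix $X^\star$ is primal feasible and has rank $k$. The matrix $S^\star$ is dual feasible, with multipliers $w$, $-K^TK$ and $\zeta$. Moreover, $X^\star S^\star=0$ and $\|X^\star+S^\star-I\|=o(1)$.

The matrices $X^\star+C$ and $I$ are strictly feasible for the primal and the dual, respectively. Scaling $b$ and $C$ by $2/3$ gives Assumption 1 with $\chi=2$. This changes the tolerances only by constant factors, so we continue with the unscaled data.

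Let $X$ be the primal part of an $\epsilon$-solution. Then
$$\tfrac12\operatorname{tr}X_{33}\le S^\star\bullet X=C\bullet X-\mathrm{opt}-(C-S^\star)\bullet(X-X^\star)=O(\epsilon\sqrt n).$$
Since $X\succeq0$, this gives $\|z(X)\|=O(\epsilon\sqrt n)$. All constraints hold to within $O(\epsilon)$. So $v=x(X)$ satisfies $\|v-Qv\|=O(\epsilon\sqrt n)$ and $\|v\|\ge N^{-3}-O(\epsilon)$. For $\epsilon=n^{-10}$ and $N\le n^2$, it follows that $\|v-Qv\|\le\|v\|/N$. ∎

For bounded condition numbers, Algorithm 1 attains bound (a) up to a constant, and Algorithm 2 attains bound (b) up to a factor $O(\log n)$. If each data product is charged $m$ flops, the lower bound is $\Omega(mnk)$. Our flop counts match this up to logarithms for bounded $k$. With fast multiplication, they match it up to $n^{o(1)}$ for $m=\Theta(n^2)$ and $k\le n^{0.3}$. The bound does not apply to algorithms that read the entries of the $A_i$.

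## VI. Conclusion

Under the sparsity assumption of [1], the Hessian equation can be solved without a size-$n$ eigendecomposition or a dense Schur complement. Under strict complementarity, logarithmically many preconditioners of the same form suffice for the entire SDP, and the resulting number of data products is nearly optimal.

Two limitations remain. First, Theorem 14 depends on $\chi$ through its fifth power, and we do not know the best exponent. Second, block Krylov matrices are ill-conditioned, and we claim no finite-precision guarantee and report no experiments. Cholesky factorization may be used in place of Lemma 4. This adds $O(n^3k^3+\chi^2(nk)^{5/2})$ flops per stage and restores the $O(n^2k^2)$ memory, but it still removes the factor $\sqrt n$.

## References

[1] R. Y. Zhang and J. Lavaei, "Modified interior-point method for large-and-sparse low-rank semidefinite programs," arXiv:1703.10973, 2017.

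[2] H.-M. Chiu and R. Y. Zhang, "Well-conditioned primal-dual interior-point method for accurate low-rank semidefinite programming," arXiv:2407.14013, 2024.

[3] K.-C. Toh and M. Kojima, "Solving some large scale semidefinite programs via the conjugate residual method," *SIAM J. Optim.*, 2002.

[4] S. Habibi, A. Kavand, M. Kočvara and M. Stingl, "Barrier and penalty methods for low-rank semidefinite programming with application to truss topology design," arXiv:2105.08529, 2021.

[5] Z. Song and R. Zhang, "Semidefinite programming faster than $n^{3.5}$," arXiv:2612.33657, 2026.

[6] L. Ding, A. Yurtsever, V. Cevher, J. A. Tropp and M. Udell, "An optimal-storage approach to semidefinite programming using approximate complementarity," arXiv:1902.03373, 2019.

[7] A. L. Wang and F. Kılınç-Karzan, "Accelerated first-order methods for a class of semidefinite programs," arXiv:2206.00224, 2022.

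[8] L. Ding, H. Lu and J. Yang, "On the local linear convergence of operator splitting methods for conic programming," arXiv:2608.16054, 2026.

[9] L. Ding and J. Yang, "A triangular log-det PDHG for semidefinite programming: Complementarity selection and global linear convergence," arXiv:2611.03638, 2026.

[10] A. Greenbaum, *Iterative Methods for Solving Linear Systems*. SIAM, 1997.

[11] N. Halko, P.-G. Martinsson and J. A. Tropp, "Finding structure with randomness," *SIAM Rev.*, 2011.

[12] A. Sankar, D. A. Spielman and S.-H. Teng, "Smoothed analysis of the condition numbers and growth factors of matrices," *SIAM J. Matrix Anal. Appl.*, 2006.

[13] W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann and G. Villard, "Faster inversion and other black box matrix computations using efficient block projections," *ISSAC*, 2007, arXiv:cs/0701188; see also arXiv:cs/0603082.

[14] Z. Frangella, J. A. Tropp and M. Udell, "Randomized Nyström preconditioning," *SIAM J. Matrix Anal. Appl.*, 2023.

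[15] K. Fujisawa, M. Kojima and K. Nakata, "Exploiting sparsity in primal-dual interior-point methods for semidefinite programming," *Math. Program.*, 1997.

[16] G. Lan, S. Lee and Y. Zhou, "Communication-efficient algorithms for decentralized and stochastic optimization," *Math. Program.*, 2020.

[17] A. Beck, *First-Order Methods in Optimization*. SIAM, 2017.

[18] F. Le Gall, "Faster algorithms for rectangular matrix multiplication," *FOCS*, 2012.

[19] J. Peña and N. Soheili, "Solving conic systems via projection and rescaling," *Math. Program.*, 2017.

[20] K. K. Thekumparampil, P. Jain, P. Netrapalli and S. Oh, "Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method," arXiv:2010.01848, 2020.

[21] D. Garber and B. Kretzu, "New projection-free algorithms for online convex optimization with adaptive regret guarantees," *COLT*, 2022.

[22] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, "The gradient complexity of linear regression," *COLT*, 2020.

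[23] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
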